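# Slow relaxation in the paramagnetic phase on correlated random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barra and Agliari turn the Hopfield model into a diluted ferromagnet by letting the patterns take the values 0 and 1. The resulting graph is a union of random cliques. We ask at which dilution these cliques become visible in the dynamics. We answer for zero-field Glauber dynamics with $V$ agents and a number of patterns proportional to $V$.

At finite connectivity we locate the critical point $\beta_c$. For every $0<\beta<\beta_c$ the relaxation time is, with high probability, $\exp\{(\beta/2+o(1))(\log V/\log\log V)^2\}$, whereas the Erdős–Rényi paramagnet relaxes in time $V^{o(1)}$. The slowdown survives the thermodynamic limit: the averaged spin autocorrelation decays as $\exp\{-(1+o(1))\sqrt{\log t/(2\beta)}\,\log\log t\}$, more slowly than any power of $t$.

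For diverging mean degree and vanishing pattern density we find the leading asymptotics of the logarithm of the relaxation time away from the transition lines. A dynamical transition separates from the equilibrium one when the mean degree falls below $2\log V/\log\log V$.

## 1. Introduction to relaxation on diluted networks

This section reviews earlier work and poses the question. Section 2 defines the model and states the answer. Section 3 studies the graph, Section 4 the equilibrium state, and Section 5 the dynamics. Section 6 lists what remains open.

On the Erdős–Rényi graph with $V$ nodes and fixed mean degree, the statics and dynamics of a ferromagnet agree. Mossel and Sly [2] proved that the relaxation time is $V^{\Theta(1/\log\log V)}$ throughout the paramagnetic phase. In the ordered phase it is exponential in $V$ [3, 4].

Rare, well connected regions can nevertheless delay a paramagnet. On a diluted lattice of dimension $n\ge2$ they give a Griffiths tail of the approximate form $\exp\{-c(\log t)^{n/(n-1)}\}$ [5, 6], which is still faster than any power. Mozeika and Coolen [7] studied the Griffiths phase on random graphs by dynamical replica theory.

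Barra and Agliari [1] proposed a correlated dilution. Each agent carries a binary string, and two agents interact once for each entry where both strings have a 1. This is a weighted random intersection graph [8]. They concluded that dilution does not change the equilibrium picture qualitatively. They expected differences in the dynamics and left these for later work. Since then, critical temperatures of networks of cliques have been computed by belief propagation [9], and large cliques have been shown to trap random walks on heavy-tailed intersection graphs [10]. We know of no determination of the spin relaxation time on these graphs.

General tools have also advanced. The spectral condition [11, 12] gives a bounded relaxation time, but it fails once a single clique is below its own Curie temperature. The susceptibility bound of Bauerschmidt and Dagallier [13], which rests on an inequality of Ding, Song and Sun [14], still applies there but overestimates the exponent. Liu, Mohanty, Rajaraman and Wu [15] use stochastic localization [12, 16] to remove the bulk of a sparse graph and then treat its exceptional parts separately. We borrow that plan. To get sharp exponents from it, we need to control correlations around every clique, up to the critical point and uniformly in the dilution.

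Our question is the following: *how far can the patterns be diluted before the paramagnet stops relaxing quickly, and what sets its time scale afterwards?* Away from the transition lines, we show that the paramagnet is slow exactly when its largest clique would order in isolation. The Curie–Weiss barrier of that clique then gives the logarithm of the relaxation time to leading order.

## 2. The model: Definitions and statements

Each agent $i=1,\dots,V$ carries a spin $\sigma_i=\pm1$ and a string $\xi_i\in\{0,1\}^L$. Here $L=\lfloor\alpha V\rfloor$ and $\alpha>0$ is fixed. The entries $\xi_i^\mu$ are independent and equal 1 with probability $p=d/V$. Throughout, either $d>0$ is fixed, or $d\to\infty$ with $d=o(V)$. The scaling $a=-1+\gamma/V^\theta$ of [1] corresponds to $d=\gamma V^{1-\theta}/2$.

The *community* $\mu$ is the set $A_\mu=\{i:\xi_i^\mu=1\}$. We write

$$k_\mu=|A_\mu|,\qquad \rho_i=\sum_\mu\xi_i^\mu,\qquad w_i=\sum_\mu\xi_i^\mu k_\mu,\qquad M_\mu=\sum_{i\in A_\mu}\sigma_i,\qquad M=\sum_i\sigma_i.$$

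The couplings are $J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$. The mean degree, counted with multiplicity, is asymptotic to $D=\alpha d^2$. The Gibbs measure, proportional to $\exp(\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j)$, is

$$\pi(\sigma)=\frac{2^{-V}}{Z}\exp\Big(\frac\beta2\sum_\mu M_\mu^2\Big).\tag{2.1}$$

We write $\langle\cdot\rangle$ for its average and $\mathbb E$ for the average over the strings. In this normalization the critical line proposed in [1] is $\beta D=1$.

In Glauber dynamics each spin is resampled at rate one from its conditional law. With $P_t=e^{t\mathcal L}$ the semigroup, the Dirichlet form, relaxation time and averaged autocorrelation are

$$\mathcal E(f)=\sum_i\big\langle \mathrm{Var}(f\mid\sigma_j,\,j\ne i)\big\rangle,\qquad \tau=\sup_f\frac{\mathrm{Var}f}{\mathcal E(f)},\qquad \mathcal C_V(t)=\frac1V\sum_i\mathbb E\langle\sigma_iP_t\sigma_i\rangle.$$

The Curie–Weiss barrier per spin is

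$$\Phi(x)=\max_{|s|\le1}\Big\{\frac{xs^2}2-H(s)\Big\}=\max_{y}\Big\{\log\cosh y-\frac{y^2}{2x}\Big\},$$

where $H(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$. It is convex, vanishes exactly on $[0,1]$, and satisfies $0\le\Phi'\le\frac12$ and $\frac x2-\log2\le\Phi(x)\le\frac x2$. In particular $\Phi(x)/x$ is nondecreasing.

Let $r_k=r_k(\beta)$ be the correlation of two spins in an isolated community of size $k$, and put

$$R(\beta)=\alpha d\sum_{k\ge1}e^{-d}\frac{d^k}{k!}\,k\,r_{k+1}(\beta).$$

This function increases continuously and strictly from $0$ to $D$. Define $\beta_c$ by $R(\beta_c)=1$, with $\beta_c=\infty$ if $D\le1$. This is a branching condition of the kind found in [9].

Below, "whp" means with probability tending to one as $V\to\infty$, and asymptotic relations between random quantities hold in probability.

**Theorem 2.1 (finite connectivity).** *Fix $\alpha,d,\beta>0$.*

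*(i) If $\beta<\beta_c$, the susceptibility $\langle M^2\rangle/V$ is bounded in probability, and*

$$\log\tau\sim\frac\beta2\Big(\frac{\log V}{\log\log V}\Big)^2.$$

*(ii) If $\beta<\beta_c$, both $\liminf_V\mathcal C_V(t)$ and $\limsup_V\mathcal C_V(t)$ have the form*

$$\exp\Big\{-(1+o(1))\sqrt{\frac{\log t}{2\beta}}\,\log\log t\Big\}\qquad(t\to\infty).$$

*(iii) If $\beta>\beta_c$, the spontaneous magnetization is positive, and whp $cV\le\log\tau\le CV$ for constants $c,C>0$.*

Put $I(k)=k\log(k/d)$. Let $K_N>d$ solve $I(K_N)=N$, and let $K=K_{\log V}$. For $d\le(\log V)^{3/4}$ we shall see that $K$ is asymptotically the size of the largest community.

**Theorem 2.2 (diverging connectivity).** *Let $d\to\infty$ with $d=o(V)$, and let $\beta=b/D$ with $b>0$ fixed. Suppose that $K/D\to\kappa\in[0,\infty]$.*

*(i) If $b\max(1,\kappa)<1$, then $\tau\to1/(1-b\max(1,\kappa))$.*

*(ii) If $b<1<b\kappa$, then $\log\tau\sim K\Phi(\beta K)$, although whp $\langle M^2\rangle\le V(\log V)^4$.*

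*(iii) If $b>1$, then $\log\tau\sim V\Phi(b)$.*

For example, $D\sim x\log V/\log\log V$ gives $\kappa=2/x$. For $x<2$ the relaxation time therefore diverges at $b=x/2$, inside the paramagnetic phase. If $D\sim x\log V/(\log\log V)^2$ and $b<1$, then $\tau=V^{2b/x+o(1)}$.

Constants $c,C$ may depend on the fixed parameters. We use the Griffiths, FKG and GHS inequalities in their standard forms.

## 3. The emergent communities

Let $\mathcal B$ be the bipartite graph joining each agent to its communities.

### 3.1 Short cycles

Put $n=2\lfloor\delta\log V/\log(2+d)\rfloor$, where $\delta=\delta(\alpha)>0$ is small.

**Lemma 3.1.** *Let $d\le(\log V)^{3/4}$. Whp every ball of radius $10n$ in $\mathcal B$ has at most one cycle. In particular, two communities share at most two agents, and two agents share at most two communities. For large $V$, the ball around a given vertex is a tree with probability at least $1-V^{-1/2}$.*

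*Proof.* A ball with two cycles contains a connected subgraph of minimum degree two with $s\le40n+1$ vertices and $s+1$ edges. There are $O(s^2)$ such shapes for each $s$. The expected number of copies is thus at most $Cn^3((1+\alpha)(2+d))^{40n+2}/V$, which is below $V^{-1/2}$ for small $\delta$. The same bound counts cycles joined by a path to a given vertex within its ball. ∎

### 3.2 Clusters of large communities

Let $N$ be a large parameter with $d\le N^{3/4}$, so that $K_N\asymp N/\log N$. Call a community *heavy* if its size exceeds

$$k_0=d(\log N)^3,$$

and *light* otherwise. A *cluster* is a connected component of the heavy communities, two of them being adjacent when they intersect. A cluster is *overloaded* if $\sum I(k_\nu)>N$, the sum running over its members.

If a cluster with $j$ members is not overloaded, then

$$k_\nu\le K_N,\qquad \sum k_\nu\le N,\qquad j\le N/k_0,\qquad \sum k_\nu^2\le K_N^2.\tag{3.1}$$

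The last inequality holds because $k^2/I(k)$ increases for $k>ed$.

**Lemma 3.2.** *Fix $\epsilon\in(0,1)$. For large $N$, uniformly in $V$, a given community lies in an overloaded cluster with probability at most $e^{-(1-\epsilon)N}$. The same holds with the roles of agents and communities exchanged.*

*Proof.* Given their sizes, the communities are independent uniform subsets. By removing leaves one at a time, we see that a prescribed tree of intersections occurs with probability at most the product of $k_\nu k_{\nu'}/V$ over its edges. By the weighted Cayley formula, $j$ given communities of total size $s$ are connected with probability at most $V^{1-j}s^{j-2}\prod k_\nu$.

There are at most $(\alpha V)^{j-1}/(j-1)!$ choices for the other members of the cluster. Moreover $s^{j-2}/(j-1)!\le e^s$, $\prod k_\nu\le e^s$, and $\mathbb P(k_\nu=k)\le e^{k-I(k)}$. The required probability is therefore at most

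$$e^{-(1-\epsilon)N}\sum_{j\ge1}\alpha^{j-1}\Big(\sum_{k>k_0}e^{3k-\epsilon I(k)}\Big)^j.$$

The inner sum tends to zero, since $I(k)\ge3k\log\log N$ for $k>k_0$. Exchanging the roles changes only the constants $\alpha$ and $3$ in the display. ∎

Now let $d\le(\log V)^{3/4}$ and $N=(1+\epsilon)\log V$. Then $K_N\le(1+\epsilon)K$, and by a union bound whp no cluster is overloaded. On the other hand $\mathbb P(k_\mu=k)\ge e^{-I(k)-2d}$, which is at least $V^{-1+\epsilon/2}$ for $k=\lfloor(1-\epsilon)K\rfloor$. The sizes are independent, so

$$\max_\mu k_\mu\sim K.\tag{3.2}$$

### 3.3 The norm of the Hebbian kernel

The next lemma is a bipartite form of a theorem of Krivelevich and Sudakov [17].

**Lemma 3.3.** *If $d\to\infty$ and $K=O(D)$, then $\|\xi\|^2\le(1+o(1))\max(D,K)$.*

*Proof.* We use [18, Theorem 2.1], which here says the following. Whp, whenever we delete the edges at no more than $10V/d$ vertices of $\mathcal B$, the remaining matrix $\xi'$ satisfies $\|\xi'-\mathbb E\xi\|\le C(\sqrt d+\sqrt{\Delta})$, where $\Delta$ is its maximum degree. Note also that $\|\mathbb E\xi\|\le\sqrt D$.

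If $d>(\log V)^{3/4}$, all degrees are whp $O(d+\log V)=o(D)$, and no deletion is needed.

Otherwise take $N=(1+\epsilon)\log V$, and call an agent heavy if $\rho_i>k_0$. Since $K=O(D)$, we have $k_0=o(D)$ and $N/k_0=o(\sqrt D)$. Split $\xi=\xi_{ll}+\xi_{lh}+\xi_{hl}+\xi_{hh}$ according to whether the agent and the community are light or heavy. The expected number of edges at heavy vertices is at most $Ve^{-k_0}$, so whp there are at most $V/d$ of them. Hence $\|\xi_{ll}-\mathbb E\xi\|=o(\sqrt D)$.

Whp no cluster of either kind is overloaded. Each row and column of $\xi_{hh}$ then has at most $N/k_0$ ones, so $\|\xi_{hh}\|=o(\sqrt D)$. By Lemma 3.1 and (3.1), the row sums of $\xi_{lh}^{\mathsf T}\xi_{lh}$ and $\xi_{hl}\xi_{hl}^{\mathsf T}$ are at most $K_N+2N/k_0$.

Finally, $\xi_{lh}$ and $\xi_{hl}$ occupy disjoint rows and disjoint columns, at most $V/d$ of each. Erasing these rows and columns from $\mathbb E\xi$ changes it by $O(\sqrt d)$ in norm. Up to an error $o(\sqrt D)$, then, $\xi$ is a direct sum of three blocks with the required norms. Let $\epsilon\to0$. ∎

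## 4. Thermodynamics

### 4.1 An isolated community

For an isolated community of size $k$, let $z_k$ be the partition function, normalized as in (2.1). Let $r_k^{(j)}$ be its $j$-spin correlation, and let $\chi_k=1+(k-1)r_k\le k$ be its susceptibility. We set $\chi_0=1$.

The Hubbard–Stratonovich transformation represents $r_k^{(j)}$ as the $j$-th moment of a symmetric variable in $(-1,1)$. Thus it vanishes for odd $j$, and is nonnegative and nonincreasing along even $j$. With $\sigma_S=\prod_{i\in S}\sigma_i$,

$$e^{\beta M_\mu^2/2}=z_{k_\mu}\sum_{S\subset A_\mu}r_{k_\mu}^{(|S|)}\sigma_S.\tag{4.1}$$

Let $Y$ be the sum of all spins but one. Then $(k-1)r_k=\langle Y\tanh\beta Y\rangle\le\beta\langle Y^2\rangle$, that is, $r_k\le\beta(1+(k-2)r_k)$. Hence

$$r_{k+2}\le\frac\beta{1-\beta k}\quad(\beta k<1),\qquad\quad \chi_k\le2\quad(\beta k\le\tfrac12).\tag{4.2}$$

We also have

$$k\Phi(\beta k)\le\log z_k\le\beta k+\beta^2k^3.\tag{4.3}$$

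The lower bound is the Gibbs variational principle with product trial measures. The upper bound follows from $\partial_\beta\log z_k=k\chi_k/2$, using $\chi_k\le2$ when $\beta k\le\frac12$ and $\chi_k\le k$ otherwise.

### 4.2 Susceptibility through a branching process

The quantity that enters the dynamics is

$$\Gamma_\mu=\sum_\nu\langle M_\mu M_\nu\rangle=\sum_j\langle M_\mu\sigma_j\rangle\rho_j.$$

**Proposition 4.1.** *Assume one of the following:*

*(A) $d$ and $\beta<\beta_c$ are fixed;*

*(B) $d\to\infty$, $d\le(\log V)^{3/4}$, and $\beta=b/D$ with $b<1$ fixed.*

*There are a constant $C_1$ and an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ on which every ball of radius $10n$ has at most one cycle and, for all $\mu$,*

$$\Gamma_\mu\le C_1d\,\chi_{k_\mu}\log V,\qquad \Gamma_\mu\le(\log V)^3.$$

*In case (A), every moment of $\Gamma_\mu\mathbf 1_{\mathcal G}$ is bounded in $V$, and for all $N\ge1$,*

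$$\mathbb P(\mathcal G,\ \Gamma_\mu>C_1d\,\chi_{k_\mu}N)\le e^{-N}+V^{-1/2}.\tag{4.4}$$

*Proof.* **Step 1: weights.** For $k\ge1$ put $\bar r_k=r_{k+1}$ in case (A) and $\bar r_k=r_{k+2}$ in case (B). This sequence is nondecreasing. In both cases $r_{k+1}\le\bar r_k$ and $r_{k+2}\le C\bar r_k$, where in case (A) we use $r_{k+1}\ge\tanh\beta$.

Let $k$ have law $\mathrm{Bin}(V,p)$, and let $\bar\rho=Lp$. We can choose constants $\lambda>1$ and $q<1$ such that, for large $V$, the weights $\hat r_k=\min(1,\lambda\bar r_k)$ satisfy

$$\bar\rho\,\mathbb E[k\hat r_k]\le q,\qquad \bar\rho\,\mathbb E[(k\hat r_k)^2e^{k\hat r_k}]\le C,\qquad 4\bar\rho^2d\,\mathbb E[k;\lambda\bar r_k>1]\le(2+d)^{-10/\delta}.\tag{4.5}$$

In case (A), take $\lambda$ close to 1. This works because $\bar\rho\,\mathbb E[k\bar r_k]\to R(\beta)<1$, every $\bar r_k$ is less than 1, and $k$ has bounded exponential moments.

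In case (B), choose $\lambda$ and $\epsilon>0$ with $\lambda b<1-\epsilon$, and apply (4.2) when $\beta k\le\epsilon$. The other values of $k$ are negligible, because $\mathbb E[e^{3k};\beta k>\epsilon]\le e^{Cd-cd^2}$.

**Step 2: the tree.** Let $\mathcal T$ be the Galton–Watson tree rooted at a community, in which communities have $\mathrm{Bin}(V,p)$ children and agents have $\mathrm{Bin}(L,p)$ children. Give a non-root community with $k$ children the weight $\hat r_k$. For an agent $j$, let $\omega_j$ be the product of the weights between the root and $j$, and let $\rho'_j$ be its number of children. Define

$$X=\sum_j\omega_j(1+\rho'_j/\bar\rho).$$

The corresponding sum $X^\circ$ for a tree rooted at an agent obeys

$$X^\circ=1+\sum_{\nu}\Big(\frac1{\bar\rho}+\hat r_{k(\nu)}\sum_{j=1}^{k(\nu)}X^\circ_{\nu,j}\Big),$$

where $\nu$ runs over the children of the root and the $X^\circ_{\nu,j}$ are independent copies.

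Let $s,u\le1$, and suppose that $\mathbb Ee^{sX^\circ}\le e^u$ for the sum truncated at some depth. Jensen's inequality gives $\mathbb Ee^{s\hat r_kX^\circ}\le e^{u\hat r_k}$. At the next depth, by (4.5),

$$\log\mathbb Ee^{sX^\circ}\le s+\bar\rho\big(e^{s/\bar\rho}\,\mathbb Ee^{uk\hat r_k}-1\big)\le Cs+e^{Cs}(qu+Cu^2).$$

Choose first $u$ and then $s$ small, so that the right side is at most $u$. Induction, followed by a sum over the children of the root community, gives

$$\mathbb Ee^{sX}\le e^{Cd}.\tag{4.6}$$

Call a path from the root *stiff* if it crosses $n$ non-root communities and at least $n/2$ of the first $n$ have $\lambda\bar r_k>1$. By a first moment bound and (4.5), a stiff path exists with probability at most

$$d\,2^n(\bar\rho d)^{n/2}\big(\bar\rho\,\mathbb E[k;\lambda\bar r_k>1]\big)^{n/2}\le dV^{-5}.$$

For an agent–community pair $e$, let $\mathcal B^e$ be $\mathcal B$ with the edge $e$ removed if present. The breadth-first tree from $\mu$ in $\mathcal B$, or in $\mathcal B^e$, can be coupled as a subtree of $\mathcal T$. Both $X$ and the existence of a stiff path are monotone under inclusion. There are $O(V^3)$ such trees. So whp all of them have $X\le C\log V$ and no stiff path. Let $\mathcal G$ be the intersection of this event with that of Lemma 3.1. On $\mathcal G$ we also have $\chi_{k_\mu}\le C\log V$.

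**Step 3: correlations in a ball.** Work on $\mathcal G$ and fix $\mu$. Let $B$ be the ball of radius $2n+1$ around $\mu$, and let $\partial$ be its agents at distance exactly $2n+1$. Write $\langle\cdot\rangle_B$ for the model containing only the communities of $B$.

Expand $\langle M_\mu\sigma_j\rangle_B$ as in (4.1). After cancelling the factors $z_k$, the denominator is at least 1. The numerator is a sum over edge sets of $B$ whose vertices of odd degree are exactly $\mu$ and $j$. There are at most two such sets, since $B$ has at most one cycle, and each contains a self-avoiding path from $\mu$ to $j$.

A non-root community on this path contributes at most $r_{k_\nu}$, and a community off it contributes at most 1. The root contributes the average of $M_\mu\sigma_S$ in isolation, with $|S|$ odd. This equals $\chi_{k_\mu}$ if $|S|=1$, and is otherwise at most $k_\mu r_{k_\mu}\le\chi_{k_\mu}$. Therefore

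$$\langle M_\mu\sigma_j\rangle_B\le2\chi_{k_\mu}\max_{P}\prod_{\nu\in P\setminus\{\mu\}}r_{k_\nu},\tag{4.7}$$

where $P$ runs over the self-avoiding paths from $\mu$ to $j$ in $B$. Such a path uses at most one edge outside a breadth-first tree of $B$, so its length is at most $6n+4<10n$.

If the ball of radius $10n$ is a tree, let $X_\mu$ be the value of $X$ for the breadth-first tree from $\mu$. Otherwise let $e_1,e_2$ be the two edges of its cycle at the cycle vertex nearest to $\mu$. Each path $P$ avoids one of them, and the ball of radius $10n$ in each $\mathcal B^{e_i}$ is a tree. In this case let $X_\mu$ be the sum of the two values of $X$.

Removing an edge changes one community size by one, which costs a constant factor in (4.7) by Step 1. It also changes one agent's degree by one, so $\rho_j\le\rho'_j+2$. Every path to $\partial$ crosses at least $n$ non-root communities and is not stiff. Hence

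$$\sum_j\langle M_\mu\sigma_j\rangle_B\,\rho_j\le Cd\,\chi_{k_\mu}X_\mu,\qquad \sum_{v\in\partial}\langle M_\mu\sigma_v\rangle_B\le C\lambda^{-n/2}\chi_{k_\mu}X_\mu.\tag{4.8}$$

**Step 4: leaving the ball.** For $i\in A_\mu$ and any $j$, we have the Simon–Lieb type inequality [19]

$$\langle\sigma_i\sigma_j\rangle\le\langle\sigma_i\sigma_j\rangle_B+\sum_{v\in\partial}\langle\sigma_i\sigma_v\rangle_B\langle\sigma_v\sigma_j\rangle.\tag{4.9}$$

To check this form, give each community its own bonds. Represent the left side by a random current on all bonds with sources $i,j$, together with a sourceless current on the bonds of $B$. Using bonds of $B$ only, the first current connects $i$ to some $v\in\partial\cup\{j\}$. By the switching lemma for nested graphs [20], the pairs whose sum connects $i$ to $v$ within $B$ have normalized weight $\langle\sigma_i\sigma_v\rangle_B\langle\sigma_v\sigma_j\rangle$. A union bound gives (4.9).

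Put $\Gamma^*=\max_\nu\Gamma_\nu$, and note that $\sum_j\langle\sigma_v\sigma_j\rangle\rho_j\le\Gamma^*$ for every $v\in\partial$. Multiplying (4.9) by $\rho_j$, summing, and using (4.8), we get

$$\Gamma_\mu\le Cd\,\chi_{k_\mu}X_\mu+C\lambda^{-n/2}(\log V)^2\,\Gamma^*.$$

Here $\lambda^{-n/2}\le\exp(-c\log V/\log\log V)$. Maximizing over $\mu$ gives $\Gamma^*\le(\log V)^3$, and then

$$\Gamma_\mu\le Cd\,\chi_{k_\mu}X_\mu+1.$$

This proves the uniform bounds. In case (A), the ball of radius $10n$ is a tree except with probability $V^{-1/2}$. When it is a tree, $k_\mu\le X_\mu$ and $X_\mu$ is dominated by the variable in (4.6). This gives (4.4) and, with $\Gamma^*\le(\log V)^3$, the moment bounds. ∎

Since $\langle M^2\rangle\le V+\sum_\mu\Gamma_\mu$, the proposition also gives the susceptibility bounds in Theorems 2.1(i) and 2.2(ii).

### 4.3 The ordered phase

Define the excess free energy

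$$F=\log Z-\sum_\mu\log z_{k_\mu}.$$

We write $\langle\cdot\rangle_{\beta,h}$ when $hM$ is added to the exponent in (2.1). The use of a small field below follows [3].

**Proposition 4.2.** *Fix $d$ and $\beta>\beta_c$. Then $\inf_{h>0}\liminf_V\mathbb E\langle\sigma_1\rangle_{\beta,h}>0$, and whp $F\ge cV$.*

*Proof.* Choose $\beta'\in(\beta_c,\beta)$, and work first at $\beta'$, with $R=R(\beta')>1$. The neighbourhood of an agent converges to the tree in which agents have $\mathrm{Poisson}(\alpha d)$ children and communities have $\mathrm{Poisson}(d)$ children. Keep $m$ generations of agents below the root, put a field $h_0$ on the last generation, and let $u_m$ be the effective field at the root.

A community whose children have fields $x_1,\dots,x_k\ge0$ passes to its parent $\sigma_0$ the field

$$g_k(x)=\frac12\log\frac{\langle e^{x\cdot\sigma}\mid\sigma_0=1\rangle}{\langle e^{x\cdot\sigma}\mid\sigma_0=-1\rangle},$$

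where the averages are taken in isolation. By FKG, $g_k$ is increasing. By Taylor's formula, $g_k(x)\ge r_{k+1}\sum x_j-(\sum x_j)^2$.

Let $\ell_m$ solve the linearized recursion on the same tree, so that $\mathbb E\ell_m=h_0R^m$. Since $r_k^2\le r_k$, we have $\mathbb E\ell_{m+1}^2\le R\,\mathbb E\ell_m^2+C(\mathbb E\ell_m)^2$. Thus $\mathbb E\ell_m^2\le Ch_0^2R^{2m}$.

For $v_m=\min(u_m,\ell_m)\ge0$, the two properties of $g_k$ give

$$\mathbb E(\ell_{m+1}-v_{m+1})\le R\,\mathbb E(\ell_m-v_m)+C\,\mathbb E\ell_m^2.$$

So $\mathbb E(\ell_m-v_m)\le Ch_0^2R^{2m}$. With $h_0=\epsilon R^{-m}$ and $\epsilon$ small,

$$\mathbb E\tanh u_m\ge\mathbb E(v_m-v_m^2)\ge\epsilon-C\epsilon^2=:m_*>0.$$

Given $h>0$, choose $m$ so that $h_0\le h$. Griffiths' inequality gives $\liminf_V\mathbb E\langle\sigma_1\rangle_{\beta',h}\ge m_*$. This proves the first claim, and it holds equally with $L-1$ communities.

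Now let $F(s,h)$ be the excess free energy at inverse temperature $s$, with the field included in $Z$ only. Then $F(0,h)\ge0$ and

$$\partial_sF(s,h)=\frac12\sum_\mu\big(\langle M_\mu^2\rangle_{s,h}-k_\mu\chi_{k_\mu}(s)\big).$$

Every term is nonnegative by Griffiths' inequality. For $s\in[\beta',\beta]$, a community $\{i,j\}$ of size two contributes

$$\frac{(1-\tanh^2s)\,x}{1+x\tanh s}\ge\frac{x}{2\cosh^2\beta},$$

where $x$ is the correlation of $\sigma_i,\sigma_j$ with that community removed. This correlation is at least the product of the two magnetizations at $\beta'$. The pair is uniform and independent of the other communities, so $\mathbb Ex\ge m_*^2-o(1)$.

Integrating over $s$ and using $F\ge F(\beta,h)-hV$, we find $\liminf\mathbb EF/V\ge c-h$ with $c$ independent of $h$. Removing community $\mu$ changes $F$ by at most $\beta k_\mu^2/2$, so the Efron–Stein inequality gives $\mathrm{Var}F=O(V)$. The second claim follows. ∎

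When $d\to\infty$, each $w_i$ is a sum of $L$ independent terms, and it has mean $(1+o(1))D$ and variance $O(d^3)$. Hence

$$\sum_i|w_i-D|=o(VD),\qquad \sum_\mu k_\mu^2=\sum_iw_i\sim VD.\tag{4.10}$$

For $\beta=b/D$, product trial measures then give $\log Z\ge V\Phi(b)-o(V)$. By (4.3), $\mathbb E\sum_\mu\log z_{k_\mu}=O(V/d)$. Thus

$$F\ge V\Phi(b)-o(V).\tag{4.11}$$

## 5. Dynamics

### 5.1 Lower bounds through bottlenecks

For a set $A$ of agents, let $M_A=\sum_{i\in A}\sigma_i$, $f=\mathrm{sign}\,M_A$ and $\zeta=\pi(|M_A|\le2)$. A flip can change $f$ only when $|M_A|\le2$, and $\langle f\rangle=0$ by symmetry. Hence

$$\mathcal E(f)\le|A|\zeta,\qquad \tau\ge\frac{1-\zeta}{|A|\zeta}.\tag{5.1}$$

First let $A$ be a community of size $k$. In the model without it, the average of $e^{\beta M_A^2/2}$ is at least $z_k$, by (4.1) and Griffiths' inequality. So, whatever the rest of the graph,

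$$\zeta\le e^{2\beta}/z_k\le e^{2\beta-k\Phi(\beta k)}.\tag{5.2}$$

Next let $A$ be the whole population. We use a first moment argument as in [4]. Fix $\sigma$ with $|M|\le2$ and condition on the sizes. For a convex function of a sample sum, sampling without replacement gives at most the mean obtained with replacement [21, Theorem 4]. Therefore

$$\mathbb E\big[e^{\beta M_\mu^2/2}\mid k_\mu\big]\le(1+2/V)^{k_\mu}z_{k_\mu}.$$

The communities are independent, and whp $\sum_\mu k_\mu/V=O(d)=o(V)$. Markov's inequality gives $\zeta\le e^{-F+o(V)}$. So whenever $F\ge cV$ whp,

$$\log\tau\ge F-o(V).\tag{5.3}$$

### 5.2 Upper bounds through Gaussian fields

We need two tools. The first adds a bounded perturbation to the argument of [11].

**Lemma 5.1.** *Consider the measure proportional to $\exp(\frac12\sigma^{\mathsf T}Q\sigma+h\cdot\sigma)$. Suppose that $0\preceq Q\preceq(1-\eta)\,\mathrm{diag}(x_i)$, with all $x_i>0$ and $0<\eta<1$. Then its relaxation time is at most*

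$$1+\eta^{-1}\|Q\|\exp\sum_i\Phi(x_i).$$

*Proof.* Write $Q=G^{\mathsf T}G$, and let $y$ be $G\sigma$ plus an independent standard Gaussian vector. Given $y$, the spins are independent with fields $a_i=h_i+(G^{\mathsf T}y)_i$. Up to a constant, the log-density of $y$ is

$$-\frac{|y|^2}2+\sum_i\frac{a_i^2}{2x_i}+\sum_i\phi_{x_i}(a_i),\qquad \phi_x(a)=\log\cosh a-\frac{a^2}{2x}.$$

The first two terms have Hessian at most $-\eta$. Replace $\phi_x$ by the constant $\Phi(x)$ between its maximizers. This makes it concave and raises it by between $0$ and $\Phi(x)$.

An $\eta$-strongly log-concave law has Poincaré constant at most $1/\eta$. Perturbing its log-density by a function of oscillation $S$ multiplies this bound by at most $e^S$. These are the Bakry–Émery and Holley–Stroock bounds [22]. So $y$ has Poincaré constant at most $\eta^{-1}\exp\sum_i\Phi(x_i)$.

By conditional independence and Bessel's inequality,

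$$|\nabla_yE(f\mid y)|^2=|G\,\mathrm{Cov}(f,\sigma\mid y)|^2\le\|Q\|\,\mathrm{Var}(f\mid y).$$

Conditional independence also gives the first inequality in

$$E\,\mathrm{Var}(f\mid y)\le\sum_iE\,\mathrm{Var}(f\mid y,\ \sigma_j,\,j\ne i)\le\mathcal E(f).\tag{5.4}$$

The second holds because extra conditioning reduces the mean variance. The law of total variance completes the proof. ∎

For any family of communities, Cauchy–Schwarz gives $\xi\xi^{\mathsf T}\preceq\mathrm{diag}(w_i)$. Put $W=\sum_iw_i$ and $\eta=1/(2+\beta W)$, and take $x_i=\max\{1,\beta w_i/(1-\eta)\}$. Since $\Phi'\le\frac12$, we obtain, for arbitrary fields,

$$\log\tau\le\sum_i\Phi(\beta w_i)+2\log(2+\beta W)+1.\tag{5.5}$$

The second tool combines stochastic localization with [14], along the lines of [13, 15, 16].

**Lemma 5.2.** *Freeze the spins of a set $U$, and let $\mathcal S$ be a family of communities. Suppose that after deleting $\mathcal S$ the relaxation time is at most $\tau'$ for all external fields. Then $\pi(\cdot\mid\sigma_U)$ has relaxation time at most $\tau'\exp(\beta\max_{\mu\in\mathcal S}\Gamma_\mu)$.*

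*Proof.* Let $\mathbf m=(\sqrt\beta M_\mu)_{\mu\in\mathcal S}$. Sample $\sigma$, and for $0\le s\le1$ observe $s\mathbf m(\sigma)$ plus an independent standard Brownian motion. The posterior $\pi_s$ is a ferromagnet with external fields, in which the couplings of $\mathcal S$ are multiplied by $1-s$. The filtering equation [12, 16] gives

$$\frac{d}{ds}E\,\mathrm{Var}_{\pi_s}f=-E\,|\mathrm{Cov}_{\pi_s}(f,\mathbf m)|^2.$$

In a ferromagnet with arbitrary fields, possibly infinite, the covariance of two spins is at most their zero-field correlation [14, Corollary 1.3]. With FKG and Griffiths' inequality this gives

$$0\le\mathrm{Cov}_{\pi_s}(M_\mu,M_\nu)\le\langle M_\mu M_\nu\rangle.$$

The covariance matrix of $\mathbf m$ thus has norm at most $\Lambda=\beta\max_{\mu\in\mathcal S}\Gamma_\mu$. Hence $|\mathrm{Cov}_{\pi_s}(f,\mathbf m)|^2\le\Lambda\,\mathrm{Var}_{\pi_s}f$, and

$$\mathrm{Var}_{\pi_0}f\le e^\Lambda E\,\mathrm{Var}_{\pi_1}f\le e^\Lambda\tau'\,E\,\mathcal E_{\pi_1}(f)\le e^\Lambda\tau'\,\mathcal E_{\pi_0}(f).$$

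The last step is the second inequality of (5.4). ∎

We now combine these tools with Sections 3 and 4. Given $N$, call a community *bad* if it lies in an overloaded cluster, or if it is light and $\Gamma_\mu>C_1d\chi_{k_\mu}N$. Let $U$ be the union of the bad communities. Let $\tau_U$ be the largest relaxation time of $\pi(\cdot\mid\sigma_U)$ over all $\sigma_U$.

**Proposition 5.3.** *Suppose that $c\le d\le N^{3/4}$, $\beta D\le C$ and $\beta K_N\ge1+c$, and that any two communities share at most two agents. As $N\to\infty$, uniformly in the graph,*

$$\log\tau_U\le(1+o(1))K_N\Phi(\beta K_N).$$

*Proof.* The main term is at least a constant times $\beta K_N^2\asymp\beta N^2/(\log N)^2$. It tends to infinity, since $\beta K_N^2\ge K_N$.

The bad communities are entirely frozen. Apply Lemma 5.2 to the light communities that are not bad. If $\beta k_0\le\frac12$, they have $\chi_{k_\mu}\le2$. Otherwise $\beta D\le C$ forces $d\le C(\log N)^3$, and they have $\chi_{k_\mu}\le k_0\le C(\log N)^6$. In either case their deletion adds at most

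$$C\beta N^{7/4}(\log N)^6=o(\beta K_N^2)$$

to the bound on $\log\tau_U$.

What remains is a product of single spins and of clusters that are not overloaded, all in external fields. The relaxation time of a product is the largest among its factors. Apply (5.5) to one cluster with $j$ members, computing $w_i$ within that cluster. Frozen agents only add fields and decrease the $w_i$.

By (3.1) and the monotonicity of $\Phi(x)/x$, the agents lying in exactly one member contribute at most

$$\sum_\nu k_\nu\Phi(\beta k_\nu)\le\frac{\Phi(\beta K_N)}{K_N}\sum_\nu k_\nu^2\le K_N\Phi(\beta K_N).$$

Each member shares at most $2j$ agents with the others. Since $\Phi(x)\le x/2$, the shared agents contribute at most

$$\beta j\sum_\nu k_\nu\le\beta N^2/k_0=o(\beta K_N^2).$$

Finally $W\le K_N^2$, so the last two terms of (5.5) are also $o(\beta K_N^2)$. ∎

### 5.3 Scalings of the relaxation time

Assume (A) or (B), together with $\liminf\beta K>1$. For $N=(1+\epsilon)\log V$, Lemma 3.2 and Proposition 4.1 show that whp no community is bad. Then $U$ is empty, and Proposition 5.3 bounds $\tau$ itself, with $K_N\le(1+\epsilon)K$. In the other direction, apply (5.1) and (5.2) to the largest community, using (3.2).

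Changing $K$ by a factor $1+O(\epsilon)$ changes $K\Phi(\beta K)$ by $O(\epsilon\beta K^2)$, which is a relative error $O(\epsilon)$. Letting $\epsilon\to0$ gives

$$\log\tau\sim K\Phi(\beta K).\tag{5.6}$$

#### 5.3.1 Finite connectivity: proof of Theorem 2.1

Here $K\sim\log V/\log\log V$ and $\Phi(\beta K)\sim\beta K/2$, so (5.6) proves (i). Part (iii) follows from Proposition 4.2, (5.3) and (5.5), because whp $W=\sum_\mu k_\mu^2=O(V)$. For (ii), write $c_i(t)=\langle\sigma_iP_t\sigma_i\rangle\in[0,1]$ and fix a small $\epsilon>0$.

**Lower bound.** Let $k=\lceil\sqrt{2(1+\epsilon)\log t/\beta}\,\rceil$. For a community $\mu$ of this size and large $t$, (5.2) gives $\zeta\le t^{-1-\epsilon/2}$. Let $f=\mathrm{sign}\,M_\mu$. The spectral theorem gives $\|f-P_tf\|_2^2\le t\,\mathcal E(f)\le tk\zeta$. Since $P_t$ is a positive semidefinite contraction,

$$\Big(k\sum_{i\in A_\mu}c_i(t)\Big)^{1/2}\ge\langle M_\mu P_tM_\mu\rangle^{1/2}\ge\langle M_\mu P_tf\rangle\ge1-\zeta-k\sqrt{tk\zeta}\ge\frac12.$$

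Let $n_i$ count the communities of size $k$ containing $i$. It is binomial, with mean tending to $\alpha kq_k$, where $q_k=e^{-d}d^k/k!$. Sum the bound $\sum_{i\in A_\mu}c_i(t)\ge1/(4k)$ over these communities, and use $n_ic_i\le c_i+n_i(n_i-1)$. This gives

$$\liminf_V\mathcal C_V(t)\ge\frac{\alpha q_k}{4k}-(\alpha kq_k)^2=e^{-(1+o(1))k\log k}.\tag{5.7}$$

**Upper bound.** Now choose $N$ so that $K_N=\sqrt{2(1-\epsilon)\log t/\beta}$. Thus $N$ depends on $t$ and not on $V$. On $\mathcal G$, Proposition 5.3 gives $\tau_U\le t^{1-\epsilon/2}$ for large $t$.

Let $\mathcal L_U$ be the generator that updates only the agents outside $U$. Since $-\mathcal L\succeq-\mathcal L_U$,

$$P_t\preceq(1-t\mathcal L)^{-1}\preceq(1-t\mathcal L_U)^{-1}.$$

The kernel of $\mathcal L_U$ consists of the functions of $\sigma_U$, and the rest of the spectrum of $-\mathcal L_U$ is at least $1/\tau_U$. Hence

$$c_i(t)\le\|\langle\sigma_i\mid\sigma_U\rangle\|_2^2+\tau_U/t.$$

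In the Edwards–Sokal coupling, given the open bonds and $\sigma_U$, the spin $\sigma_i$ has mean zero unless $i$ is connected to $U$. The first term is therefore at most $\sum_{v\in U}\langle\sigma_i\sigma_v\rangle$. Its sum over $i$ is at most $\sum_{\mu\text{ bad}}\Gamma_\mu$.

By Lemma 3.2 and (4.4),

$$\mathbb P(\mathcal G,\ \mu\text{ bad})\le2e^{-(1-\epsilon)N}+V^{-1/2}.$$

Hölder's inequality and the moment bounds of Proposition 4.1 now give

$$\limsup_V\mathcal C_V(t)\le C_\epsilon e^{-(1-\epsilon)^2N}+t^{-\epsilon/2}.\tag{5.8}$$

The quantities $k\log k$ in (5.7) and $N$ in (5.8) are asymptotic to $\sqrt{1\pm\epsilon}\,\sqrt{\log t/(2\beta)}\,\log\log t$, respectively. The term $t^{-\epsilon/2}$ is negligible. Letting $\epsilon\to0$ proves (ii). ∎

#### 5.3.2 Diverging connectivity: proof of Theorem 2.2

We always have $K\le ed+\log V$. So $\kappa>0$ forces $d\le(\log V)^{3/4}$ for large $V$. In part (ii), assumption (B) therefore holds and $\beta K\to b\kappa>1$, and the claim is (5.6).

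In part (iii), the lower bound follows from (4.11) and (5.3). The upper bound follows from (5.5) and (4.10), since $\Phi$ is Lipschitz.

In part (i), put $Q=\beta\xi\xi^{\mathsf T}$. Lemma 3.3 gives $\|Q\|\le b\max(1,\kappa)+o(1)$. Lemma 5.1 with all $x_i=1$ gives $\tau\le1/(1-\|Q\|)$, which is the bound of [12].

For the matching lower bound, consider any sequence of zero-field ferromagnets on $m\to\infty$ spins with

$$Q\succeq0,\qquad \limsup\|Q\|<1,\qquad \mathrm{Tr}\,Q=o(m),\qquad \mathbf 1^{\mathsf T}Q\mathbf 1/m\to x.$$

The Hubbard–Stratonovich transformation and $\cosh a\le e^{a^2/2}$ give $\log Z\le-\frac12\log\det(1-Q)=o(m)$. By GHS and the variational principle, for $h>0$ and $|s|\le1$,

$$\frac{h^2}2\langle M^2\rangle\ge\log\langle e^{hM}\rangle\ge m\Big(\frac{xs^2}2+hs-H(s)\Big)-o(m).$$

Taking $s=h/(1-x)$ and then $h\to0$ gives $\liminf\langle M^2\rangle/m\ge1/(1-x)$.

The test function $M_A$ shows that $\tau\ge\langle M_A^2\rangle/|A|$ for every set $A$. For the whole population the conditions above hold with $x=b$, by (4.10) and $\mathrm{Tr}\,Q=O(V/d)$. If $\kappa>1$, they also hold with $x=b\kappa$ for the largest community in isolation. Restoring the other couplings only increases $\langle M_A^2\rangle$. Hence $\tau\ge1/(1-b\max(1,\kappa))-o(1)$. ∎

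## 6. Conclusion

For every polynomial dilution $0<\theta<1$ of [1] we have $\kappa=0$. The dynamics then has a single transition, on the line $\beta D=1$ proposed there, and the leading asymptotics on both sides are those of the Curie–Weiss model.

The cliques become visible between these scalings and $\theta=1$. Once the mean degree drops below $2\log V/\log\log V$, the largest community orders before the population does. The dynamical transition then separates from the equilibrium one.

At finite connectivity the slow phase fills the whole interval $0<\beta<\beta_c$, although the susceptibility is bounded. Since the autocorrelation decays more slowly than any power, its time integral diverges as $V\to\infty$ throughout this interval.

We have not treated the transition lines $\beta=\beta_c$, $b=1$ and $b\kappa=1$, nor a nonzero external field. In the ordered phase at finite connectivity we have determined the order of $\log\tau$ but not its constant.

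## References

1. A. Barra, E. Agliari, Equilibrium statistical mechanics on correlated random graphs, arXiv:1009.1345.
2. E. Mossel, A. Sly, Exact thresholds for Ising–Gibbs samplers on general graphs, Ann. Probab. 41 (2013).
3. A. Dembo, A. Montanari, Ising models on locally tree-like graphs, Ann. Appl. Probab. 20 (2010).
4. A. Gerschenfeld, A. Montanari, Reconstruction for models on random graphs, FOCS 2007.
5. A. J. Bray, Dynamics of dilute magnets above $T_c$, Phys. Rev. Lett. 60 (1988).
6. F. Cesi, C. Maes, F. Martinelli, Relaxation of disordered magnets in the Griffiths' regime, Comm. Math. Phys. 188 (1997).
7. A. Mozeika, A. C. C. Coolen, Dynamical replica analysis of processes on finitely connected random graphs II, arXiv:0901.0788.
8. M. Karoński, E. Scheinerman, K. Singer-Cohen, On random intersection graphs: the subgraph problem, Combin. Probab. Comput. 8 (1999).
9. S. Yoon, A. V. Goltsev, S. N. Dorogovtsev, J. F. F. Mendes, Belief-propagation algorithm and the Ising model on networks with arbitrary distributions of motifs, arXiv:1106.4925.
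10. V. Koval, Peripheral traps and lower bounds on mixing times for random walks on sparse heavy-tailed random intersection graphs, arXiv:2608.10190.
11. R. Bauerschmidt, T. Bodineau, A very simple proof of the LSI for high temperature spin systems, J. Funct. Anal. 276 (2019).
12. R. Eldan, F. Koehler, O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, Probab. Theory Related Fields 182 (2022).
13. R. Bauerschmidt, B. Dagallier, Log-Sobolev inequality for near critical Ising models, arXiv:2202.02301.
14. J. Ding, J. Song, R. Sun, A new correlation inequality for Ising models with external fields, Probab. Theory Related Fields 186 (2023).
15. K. Liu, S. Mohanty, A. Rajaraman, D. X. Wu, Fast mixing in sparse random Ising models, arXiv:2405.06616.
16. Y. Chen, R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, FOCS 2022.
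17. M. Krivelevich, B. Sudakov, The largest eigenvalue of sparse random graphs, Combin. Probab. Comput. 12 (2003).
18. C. M. Le, E. Levina, R. Vershynin, Concentration and regularization of random graphs, arXiv:1506.00669.
19. E. H. Lieb, A refinement of Simon's correlation inequality, Comm. Math. Phys. 77 (1980).
20. M. Aizenman, H. Duminil-Copin, V. Sidoravicius, Random currents and continuity of Ising model's spontaneous magnetization, Comm. Math. Phys. 334 (2015).
21. W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).
22. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
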